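# Which maximum likelihood estimates come from complete collineations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérczi, Hamilton, Reichenbach and Seigal used complete collineations to perturb a degenerate sample into a stabilisation, whose maximum likelihood estimate (MLE) in a directed Gaussian graphical model is unique. As the perturbation shrinks, this MLE converges to an MLE given the original sample, if there is one. They left open which MLEs are reached, and we answer this question. An MLE is such a limit exactly when an explicit linear space contains no non-zero positive semidefinite matrix. The limits form a contractible set, which contains the minimal norm MLE and is dense among the MLEs that are minimal for a Loewner order. Recognising limits is polynomial-time equivalent to strict semidefinite feasibility, and deciding whether every MLE is a limit is $\forall\mathbb R$-complete. We classify the graphs for which the limit never depends on the stabilisation. Finally, we extend the convergence theorem to other Gaussian models, and show that every MLE in a matrix or tensor normal model is a limit.

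## 1. Introduction

This paper concerns the choice of a maximum likelihood estimate (MLE) when the data do not determine one. In the Gaussian model on a directed acyclic graph (DAG), an MLE consists of edge weights $\Lambda$ and variances $\Omega$. The weights come from one least squares problem at each vertex. The optimal weights, called $\Lambda$-MLEs, form an affine space, which has positive dimension when the parents of some vertex are linearly dependent in the sample.

Bérczi, Hamilton, Reichenbach and Seigal [BHRS23] proposed a geometric way to choose a point of this space. Let $f\in\mathbb K^{n\times m}$ hold $n$ observations of $m$ variables, where $\mathbb K$ is $\mathbb R$ or $\mathbb C$. A complete collineation with first term $f$ gives rise to a full rank sample $\widetilde f=f+f'$, called a stabilisation. Their main theorem says that the MLE given $\widetilde f(\epsilon)=f+\epsilon f'$ is unique for $\epsilon\neq0$, that it converges as $\epsilon\to0$, and that the limit is an MLE given $f$ if one exists [BHRS23, Theorem 1.1].

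That theorem gives an inclusion of the set of limit MLEs in the set of all MLEs. The smaller set measures how much ambiguity stabilisation removes. In [BHRS23] it is computed for linear regression models when the MLE exists, and in some examples. In general, membership is only restated as the non-emptiness of a variety. We determine this set for every DAG and every sample.

**Why inner products?** The likelihood sees a stabilisation only through the inner product that $f'$ induces on $\ker f$, and every inner product occurs. Each vertex of the DAG determines an affine subspace of $\ker f$. The limit MLE selects the point of each subspace that is closest to the origin. The difficulty is that one inner product has to serve all vertices at once.

**Main results.** Fix a DAG $\mathcal G$ on $\{1,\dots,m\}$ and a sample $f$. Let $K=\ker f$, and let $P$ be the orthogonal projection onto $K$. For a vertex $i$ and edge weights $\Lambda=(\lambda_{ij})$, set
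$$V_i=\langle e_j:j\to i\rangle,\qquad K_i=K\cap V_i,\qquad u_i(\Lambda)=e_i-\sum_{j\to i}\lambda_{ij}e_j,\qquad y_i(\Lambda)=Pu_i(\Lambda).$$
Write $\mathcal A_f$ for the affine space of $\Lambda$-MLEs given $f$, and $\Lambda^0$ for its point of minimal $2$-norm. Put $w_i=y_i(\Lambda^0)$. Let $\mathcal L_f\subseteq\mathcal A_f$ be the set of limit $\Lambda$-MLEs given stabilisations of $f$. When an MLE exists its variances are unique, so $\mathcal A_f$ and $\mathcal L_f$ are then the sets of MLEs and limit MLEs.

We begin with a sharper form of the convergence theorem.

**Theorem 1.1.** *Let $\widetilde f=f+f'$ be a stabilisation of $f$.*

(a) *The limit $\Lambda$-MLE given $\widetilde f$ is the unique minimiser of $\sum_i\|f'u_i(\Lambda)\|^2$ on $\mathcal A_f$.*

(b) *Either the $\Lambda$-MLE given $\widetilde f(\epsilon)$ equals its limit for all $\epsilon\neq0$, or it lies outside $\mathcal A_f$ for all $\epsilon\ne0$ and its distance to the limit has exact order $\epsilon^2$.*

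(c) *Suppose an MLE given $f$ exists. The MLE given $\widetilde f$ agrees with an MLE given $f$ in the variance at $i$ and the weights into $i$ if and only if $w_i=0$. This happens at all vertices only if $f$ is injective.*

Our central result replaces the inclusion $\mathcal L_f\subseteq\mathcal A_f$ by an exact description. For $\Lambda\in\mathcal A_f$, write $y_i=y_i(\Lambda)$ and define
$$\Gamma(\Lambda)=\sum_i y_iy_i^*,\qquad \mathcal T_\Lambda=\Big\{\sum_i(y_ik_i^*+k_iy_i^*):k_i\in K_i\Big\}.$$
We write $A\preceq B$ if $B-A$ is positive semidefinite. Call $\Lambda$ *Loewner minimal* if no other $\Lambda'\in\mathcal A_f$ has $\Gamma(\Lambda')\preceq\Gamma(\Lambda)$. Following [BHRS23], let $X^{\lim}_{f,\Lambda}$ be the space of stabilisations with limit $\Lambda$.

**Theorem 1.2.** *The following hold for every DAG and every sample $f$.*

(a) *A point $\Lambda\in\mathcal A_f$ lies in $\mathcal L_f$ if and only if $\mathcal T_\Lambda$ contains no non-zero positive semidefinite matrix. In that case $X^{\lim}_{f,\Lambda}$ is diffeomorphic to the product of a Stiefel manifold and a relatively open convex cone.*

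(b) *We have $\Lambda^0\in\mathcal L_f$. If $w_i=0$, all points of $\mathcal L_f$ have the same weights into $i$. If $w_i\neq0$, every least squares solution at $i$ occurs in some point of $\mathcal L_f$.*

(c) *The set $\mathcal L_f$ is contractible, and is a dense subset of the set of Loewner minimal $\Lambda$-MLEs. It equals $\mathcal A_f$ if and only if every $\Lambda$-MLE is Loewner minimal.*

(d) *If every set of $\operatorname{rank}f$ columns of $f$ is linearly independent, then $\mathcal L_f=\mathcal A_f$.*

The hypothesis of (d) holds almost surely for Gaussian data, whatever the number of observations. For such data, every $\Lambda$-MLE is therefore selected by some stabilisation. For special samples the semidefinite test in (a) is unavoidable, in the following sense.

**Theorem 1.3.** *Let $\mathbb K=\mathbb R$. In (a) and (b), the DAG is part of the input and all data are rational.*

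(a) *Deciding whether a given $\Lambda\in\mathcal A_f$ lies in $\mathcal L_f$ is polynomial-time equivalent to strict semidefinite feasibility.*

(b) *Deciding whether $\mathcal L_f=\mathcal A_f$ is $\forall\mathbb R$-complete.*

(c) *Every semialgebraic set is the image of some $\mathcal A_f\setminus\mathcal L_f$ under an affine map.*

*All three statements remain true for DAGs with no directed path of length two and samples for which an MLE exists.*

For star-shaped DAGs, if an MLE exists then the limit is always the minimal norm MLE [BHRS23, Theorem 1.3]. We find all DAGs with this property. An *unshielded collider* is a configuration $j\to i\leftarrow k$ with $j$ and $k$ distinct and non-adjacent.

**Theorem 1.4.** *The following are equivalent for a DAG $\mathcal G$.*

(i) *For every sample admitting an MLE, all stabilisations have the same limit MLE, namely the one of minimal norm.*

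(ii) *For every unshielded collider $j\to i\leftarrow k$, each vertex $q\notin\mathrm{pa}(i)$ is adjacent to all other vertices, except possibly one of $j$ and $k$.*

Our last result takes the convergence theorem beyond DAG models.

**Theorem 1.5.** *Consider a Gaussian model that is closed in the positive definite cone, and a sample $f$ admitting an MLE.*

(a) *If the model is semialgebraic and injective samples have unique MLEs, then the MLE given $\widetilde f(\epsilon)$ converges to an MLE given $f$, for every stabilisation.*

(b) *If the model is geodesically convex, then the MLE given $\widetilde f(\epsilon)$ is unique and converges to an MLE given $f$. Moreover, every MLE given $f$ is such a limit.*

**Related work.** Stabilisations, limit MLEs and their parameter spaces are due to [BHRS23]. Besides the non-emptiness problem in their Theorem 1.2, we settle the three parts of their Question 1 and give the counterexamples requested in their Section 9.1. Theorem 1.1(c) also makes a small correction to their Theorem 1.1(b); see Remark 4.3.

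Several of our tools are classical. For a single least squares problem, the limit and its quadratic rate are those of the method of weighting [VL85]. The selection of a minimiser by a vanishing penalty is a general principle [Att96]. Positive semidefinite certificates like those in Theorem 1.2(a) govern the existence of the MLE in undirected models [BS19]. Geodesic convexity of the Gaussian likelihood is used in [Wie12, AKRS21]. Section 6 uses the idea of encoding polynomial equations by rank conditions on an affine family of matrices, as in [BFS99].

Theorem 1.2(c) is modelled on the density theorem of Arrow, Barankin and Blackwell [ABB53], and on the contractibility of efficient sets [Pel72, Luc85]. See [LaM82] for the related theory of admissible linear estimators. In this language, $\mathcal L_f$ consists of the positive proper efficient points, whose connectedness is studied in [Zhe00].

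**Organisation.** Section 2 collects background, and Section 3 translates stabilisations into inner products. Section 4 proves Theorem 1.1 and answers Question 1 of [BHRS23]. Sections 5, 6, 7 and 8 prove Theorems 1.2, 1.3, 1.4 and 1.5 respectively. Section 9 gives open questions.

## 2. Preliminaries

We recall the facts we need about DAG models, stabilisations and positive definite matrices.

### 2.1. Directed Gaussian graphical models

Let $f_1,\dots,f_m$ be the columns of $f$. Up to constants, the negative log-likelihood in the DAG model is
$$\sum_{i=1}^m\Big(\log\omega_i+\frac{\|fu_i(\Lambda)\|^2}{n\omega_i}\Big).$$
Thus $\Lambda$ is a $\Lambda$-MLE when each $u_i(\Lambda)$ minimises $\|fu\|$ on $e_i+V_i$. Equivalently,
$$fu_i(\Lambda)\perp f(V_i)\quad\text{for all }i.\tag{2.1}$$
An MLE exists if and only if
$$f_i\notin\langle f_j:j\to i\rangle\quad\text{for all }i,\tag{2.2}$$
and its variances are then $\omega_i=\|fu_i(\Lambda)\|^2/n$; see [BHRS23, Section 3.2]. In particular, an injective sample has a unique MLE.

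### 2.2. Stabilisations

Repeating all observations equally often does not change the MLEs, so we assume $n\geq m$. An *$f$-perturbation* is a map $f':\mathbb K^m\to\mathbb K^n$ with
$$\operatorname{im}f'\subseteq(\operatorname{im}f)^\perp,\qquad\ker f'=K^\perp.$$
The sum $f+f'$ is a *stabilisation* [BHRS23, Definition 5.2]. We denote the space of $f$-perturbations by $X_f$. The likelihood given $\widetilde f(\epsilon)$ depends only on $|\epsilon|$, so we take $\epsilon$ real.

### 2.3. Positive definite matrices

Let $\mathrm{PD}(K)$ be the cone of positive definite self-adjoint operators on $K$. We extend such operators by zero on $K^\perp$ when convenient. Self-adjoint operators form a real vector space, with inner product $\operatorname{tr}(AB)$.

**Lemma 2.1** (Theorem of the alternative). *Let $\mathcal T$ be a real linear space of self-adjoint operators on $K$. Then $\mathcal T^\perp$ meets $\mathrm{PD}(K)$ if and only if $\mathcal T$ contains no non-zero positive semidefinite operator.*

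*Proof.* If $Q\succ0$ and $0\neq M\succeq0$, then $\operatorname{tr}(QM)>0$. Conversely, if $\mathcal T^\perp$ misses the open convex cone $\mathrm{PD}(K)$, a separating hyperplane has a non-zero normal $M\in\mathcal T$ with $M\succeq0$. ∎

We also use the standard fact that $X\mapsto\operatorname{tr}\exp X$ is convex on self-adjoint operators, with gradient $\exp X$.

## 3. From stabilisations to inner products

In this section we describe both $\mathcal A_f$ and $X_f$ in terms of $K$. Put $d=\dim K$.

**Lemma 3.1** (Coordinates on the space of $\Lambda$-MLEs). *We have $w_i\perp K_i$, and $\Lambda\mapsto(y_i(\Lambda))_i$ is an affine isomorphism*
$$\mathcal A_f\longrightarrow\prod_i(w_i+K_i).$$
*The vectors $w_1,\dots,w_m$ span $K$.*

*Proof.* The minimisers of $\|fu\|$ on $e_i+V_i$ form the coset $u_i(\Lambda^0)+K_i$. Since $\|u_i(\Lambda)\|^2=1+\sum_j|\lambda_{ij}|^2$, the vector $u_i(\Lambda^0)$ is the shortest in this coset, so it is orthogonal to $K_i$. The first two claims follow because $P$ is self-adjoint and is the identity on $K_i$. In a topological order of the vertices, the $u_i(\Lambda^0)$ are the columns of a unitriangular matrix. They span $\mathbb K^m$, so their projections span $K$. ∎

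**Lemma 3.2** (Coordinates on the space of stabilisations). *Let $\mathrm{St}$ be the Stiefel manifold of isometric embeddings $K\to(\operatorname{im}f)^\perp$. It is non-empty, and*
$$\mathrm{St}\times\mathrm{PD}(K)\to X_f,\qquad(W,Q)\mapsto f'=WQ^{1/2}P$$
*is a diffeomorphism. We have $Q=f'^*f'$ and*
$$\widetilde f(\epsilon)^*\widetilde f(\epsilon)=f^*f+\epsilon^2Q.\tag{3.1}$$

*Proof.* The space $(\operatorname{im}f)^\perp$ has dimension $n-m+d\geq d$. A perturbation is the same as an injective map $K\to(\operatorname{im}f)^\perp$, and the displayed map is its polar decomposition. Equation (3.1) follows from $f^*f'=0$. ∎

The matrix (3.1) is positive definite for $\epsilon\ne0$, so the MLE given $\widetilde f(\epsilon)$ is unique.

**Definition 3.3.** For $Q\in\mathrm{PD}(K)$, let $\Phi(Q)$ be the minimiser on $\mathcal A_f$ of
$$\operatorname{tr}(Q\Gamma(\Lambda))=\sum_iy_i(\Lambda)^*Qy_i(\Lambda).$$

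By Lemma 3.1 this function is a strictly convex quadratic, so the minimiser exists and is unique. It is characterised by
$$\Phi(Q)=\Lambda\iff k^*Qy_i(\Lambda)=0\ \text{ for all }i\text{ and all }k\in K_i\iff Q\in\mathcal T_\Lambda^\perp.\tag{3.2}$$
For the last equivalence, note that $Q$ pairs with $y_ik^*+ky_i^*$ to give $2\operatorname{Re}(k^*Qy_i)$, and that $K_i$ is a $\mathbb K$-linear space.

## 4. MLEs given stabilisations

We compute the $\Lambda$-MLE given $\widetilde f(\epsilon)$ for every $\epsilon$, and then compare it with the MLEs given $f$.

### 4.1. The limit and the rate of convergence

**Proposition 4.1** (Theorem 1.1(a) and (b)). *Let $Q=f'^*f'$ and $\Lambda=\Phi(Q)$. The $\Lambda$-MLE given $\widetilde f(\epsilon)$ converges to $\Lambda$. If*
$$Qy_i(\Lambda)\perp PV_i\quad\text{for all }i,\tag{4.1}$$
*then it equals $\Lambda$ for all $\epsilon\neq0$. Otherwise it never lies in $\mathcal A_f$, and its distance to $\Lambda$ is asymptotic to a positive multiple of $\epsilon^2$.*

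*Proof.* Fix $i$, and write $u=u_i(\Lambda)$ and $S=f^*f$. Since $Q$ is positive definite on $K_i$, we have $V_i=K_i\oplus C$, where
$$C=\{h\in V_i:k^*Qh=0\text{ for all }k\in K_i\}.$$
Let the columns of $R$ be a basis of $C$. Then $R^*SR$ is positive definite, because $C\cap K=0$. Define
$$u(\epsilon)=u-\epsilon^2R\,(R^*SR+\epsilon^2R^*QR)^{-1}R^*Qu,\tag{4.2}$$
where the second term is zero if $C=0$.

We check that $u(\epsilon)$ satisfies the normal equations $z^*(S+\epsilon^2Q)u(\epsilon)=0$ for $z\in V_i$. For $z\in K_i$, they follow from $z^*S=0$, $z^*Qu=0$ and $z^*QR=0$. For $z\in C$, they follow from $R^*Su=0$, which is (2.1). So (4.2) gives the weights into $i$ of the MLE given $\widetilde f(\epsilon)$, and it converges to $u$.

By (3.2), condition (4.1) holds at $i$ exactly when $R^*Qu=0$. In that case $u(\epsilon)=u$. Otherwise $u(\epsilon)-u$ is a non-zero vector of $C$, so it is not in $K_i$, and $\epsilon^{-2}(u(\epsilon)-u)$ has a non-zero limit. ∎

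The variances $\|\widetilde f(\epsilon)u(\epsilon)\|^2/n$ converge to $\|fu\|^2/n$, so we recover [BHRS23, Theorem 1.1(c),(d)]. Together with Lemma 3.2, the proposition gives
$$\mathcal L_f=\Phi(\mathrm{PD}(K)).\tag{4.3}$$

### 4.2. When is no limit needed?

**Proposition 4.2** (Theorem 1.1(c)). *Let $\widetilde\omega_i$ be the variance at $i$ of the MLE given $\widetilde f$, and let $\omega_i=\|fu_i(\Lambda^0)\|^2/n$. Then $\widetilde\omega_i\geq\omega_i$, with equality if and only if $w_i=0$. If $w_i=0$, the weights into $i$ given $\widetilde f$ are those of $\Lambda^0$. If $f$ is not injective, some $w_i$ is non-zero.*

*Proof.* We have
$$n\widetilde\omega_i=\min_{u\in e_i+V_i}\big(\|fu\|^2+u^*Qu\big)\geq n\omega_i.$$
Equality means that some minimiser of $\|fu\|$ has $Pu=0$, that is, $0\in w_i+K_i$. As $w_i\perp K_i$, this is equivalent to $w_i=0$. In that case $u_i(\Lambda^0)$ minimises both summands. The last claim holds because the $w_i$ span $K$. ∎

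**Remark 4.3.** The condition in [BHRS23, Theorem 1.1(b)] says that at each vertex with a parent, some minimiser $u$ of $\|fu\|$ has $f'u=0$. So it is equivalent to $w_i=0$ at those vertices, and does not depend on $f'$. For the same reason their variety $X_{f,\alpha}$, cut out by the equations $f'u_i=0$, is always empty or all of $X_f$.

The condition does not control the variances at vertices without parents. For the DAG $1\to3\leftarrow2$, it holds for the $3\times3$ matrices with columns $f=(e_1,e_1,e_2)$ and $f'=(e_3,-e_3,0)$. Yet $\omega_1=1/3$ and $\widetilde\omega_1=2/3$. Theorems 1.1(b), 1.2(b) and 1.3 of [BHRS23] should therefore be read as statements about the parameters at child vertices.

The next result answers the first part of [BHRS23, Question 1].

**Corollary 4.4** (When does every stabilisation give a $\Lambda$-MLE?). *The $\Lambda$-MLE given every stabilisation lies in $\mathcal A_f$ if and only if, for each vertex $i$,*
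$$w_i=0\qquad\text{or}\qquad\langle f_j:j\in\mathrm{pa}(i)\rangle\cap\langle f_j:j\notin\mathrm{pa}(i)\rangle=0.$$

*Proof.* The second condition says that $K=K_i\oplus(K\cap V_i^\perp)$. The orthogonal complement of $PV_i$ in $K$ is $K\cap V_i^\perp$, so this is equivalent to $PV_i=K_i$.

Let $\Lambda=\Phi(Q)$. If $PV_i=K_i$, then (4.1) holds at $i$ by (3.2). If $w_i=0$, it holds because $y_i(\Lambda)=0$.

Suppose instead that $w_i\neq0$ and that some non-zero $z\in PV_i$ is orthogonal to $K_i$. Choose $Q$ preserving $K_i$ and $K\cap K_i^\perp$, with $z^*Qw_i\neq0$. This is possible because the positive definite operators on $K\cap K_i^\perp$ span the self-adjoint ones. Then $y_i(\Phi(Q))=w_i$, and (4.1) fails. ∎

**Example 4.5** (The rest of Question 1). Take the path $1\to2\to3\to4$ and $f=(e_1,e_2,e_1,e_2)\in\mathbb K^{4\times4}$, whose only $\Lambda$-MLE is zero. The perturbations are $(v,v',-v,-v')$, where $v,v'$ is a basis of $\langle e_3,e_4\rangle$. The $\Lambda$-MLE given the stabilisation is zero exactly when $v\perp v'$. So some stabilisations give a $\Lambda$-MLE given $f$, and others do not.

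Next take $1\to3\leftarrow2$ and $f=(0,0,e_1)$, which has no MLE. Here $\mathcal A_f=\mathbb K^2$ and $w_3=0$. Hence $X^{\lim}_{f,\Lambda}$ is all of $X_f$ for $\Lambda=0$, and is empty for every other $\Lambda$.

## 5. Which MLEs are limit MLEs?

We prove Theorem 1.2. We first treat a single $\Lambda$-MLE, and then the set $\mathcal L_f$ as a whole.

### 5.1. The criterion

*Proof of Theorem 1.2(a).* Lemma 3.2, Proposition 4.1 and (3.2) give
$$X^{\lim}_{f,\Lambda}\cong\mathrm{St}\times\big(\mathrm{PD}(K)\cap\mathcal T_\Lambda^\perp\big).$$
Lemma 2.1 says when the second factor is non-empty. ∎

*Proof of Theorem 1.2(b).* Since $w_i\perp K_i$, we have $\Phi(I_K)=\Lambda^0$. If $w_i=0$, the point of $w_i+K_i$ closest to the origin is zero for every inner product. If $w_i\neq0$, any $y\in w_i+K_i$ lies outside $K_i$. Some inner product $Q$ then makes $y$ orthogonal to $K_i$, and $y_i(\Phi(Q))=y$. ∎

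**Corollary 5.1** (When is the limit independent of the stabilisation?). *We have $\mathcal L_f=\{\Lambda^0\}$ if and only if $w_i=0$ whenever $K_i\neq0$. Otherwise $\mathcal L_f$ is unbounded.*

**Proposition 5.2** (Theorem 1.2(d)). *Suppose $f_i\in\langle f_j:j\to i\rangle$ whenever $K_i\ne0$. Then $\mathcal L_f=\mathcal A_f$. The hypothesis holds if every set of $\operatorname{rank}f$ columns of $f$ is independent.*

*Proof.* Number the vertices in a topological order, fix $\Lambda\in\mathcal A_f$, and write $u_i=u_i(\Lambda)$. Then
$$\langle u_1,\dots,u_{i-1}\rangle=\langle e_1,\dots,e_{i-1}\rangle\supseteq K_i.$$
Take the inner product on $\mathbb K^m$ for which the $u_i$ are orthonormal, and let $Q$ represent its restriction to $K$. If $K_i\neq0$ then $fu_i=0$, so $y_i(\Lambda)=u_i$. This vector is $Q$-orthogonal to $K_i$. Hence $\Phi(Q)=\Lambda$.

For the last claim, a vertex with $K_i\neq0$ must have more than $\operatorname{rank}f$ parents. Their columns then span $\operatorname{im}f$. ∎

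The following example shows how different vertices constrain each other.

**Example 5.3.** Take six vertices, with $\mathrm{pa}(5)=\{1,2,3\}$, $\mathrm{pa}(6)=\{1,3,4\}$ and no other edges. Let
$$f=(e_1,\ e_1,\ e_2,\ e_2,\ 2e_2+e_3,\ 2e_1+e_4)\in\mathbb R^{6\times6}.$$
An MLE exists. The $\Lambda$-MLEs form a plane:
$$(\lambda_{51},\lambda_{52},\lambda_{53})=(s,-s,2),\qquad(\lambda_{61},\lambda_{63},\lambda_{64})=(2,t,-t).$$
The kernel has basis $a=e_1-e_2$, $b=e_3-e_4$. We have $K_5=\langle a\rangle$, $K_6=\langle b\rangle$, $y_5=-sa-b$ and $y_6=-a-tb$. So (3.2) reads $s\,a^*Qa=t\,b^*Qb=-a^*Qb$, and
$$\mathcal L_f=\{(0,0)\}\cup\{(s,t):0<st<1\}.$$
This set is neither convex nor locally closed.

### 5.2. The shape of the set of limit MLEs

Let $\mathcal A_f^{\min}$ denote the set of Loewner minimal $\Lambda$-MLEs. We assume $d\geq1$, since otherwise $\mathcal A_f$ is a point.

**Lemma 5.4** (Moving an MLE into $\mathcal L_f$). *There is a continuous map $H:(0,1]\times\mathcal A_f\to\mathcal L_f$ with*
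$$\Gamma(H(s,\Lambda))\preceq\Gamma(\Lambda)+(s\log d)I_K.\tag{5.1}$$

*Proof.* Fix $s$ and $\Lambda$. For $\Lambda'\in\mathcal A_f$, put
$$X(\Lambda')=\frac{\Gamma(\Lambda')-\Gamma(\Lambda)}s,\qquad\phi_{s,\Lambda}(\Lambda')=\operatorname{tr}\exp X(\Lambda'),$$
where $X(\Lambda')$ is viewed as an operator on $K$. We have $\phi_{s,\Lambda}(\Lambda)=d$. If $\phi_{s,\Lambda}(\Lambda')\leq d$, then all eigenvalues of $X(\Lambda')$ are at most $\log d$. This bounds $\operatorname{tr}\Gamma(\Lambda')=\sum_i\|y_i(\Lambda')\|^2$, and hence bounds $\Lambda'$ by Lemma 3.1. So a minimiser $\Lambda_1$ exists, and it satisfies the inequality in (5.1).

Let $Q=\exp X(\Lambda_1)\in\mathrm{PD}(K)$. The image of the differential of $\Gamma$ at $\Lambda_1$ is $\mathcal T_{\Lambda_1}$. Since $\Lambda_1$ is a critical point of $\phi_{s,\Lambda}$, we get $Q\in\mathcal T_{\Lambda_1}^\perp$. Thus $\Lambda_1=\Phi(Q)\in\mathcal L_f$. For $\Lambda'\neq\Lambda_1$, convexity of $\operatorname{tr}\exp$ and the definition of $\Phi$ give
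$$\phi_{s,\Lambda}(\Lambda')-\phi_{s,\Lambda}(\Lambda_1)\geq\frac1s\operatorname{tr}\big(Q(\Gamma(\Lambda')-\Gamma(\Lambda_1))\big)>0.$$
So the minimiser is unique, and we call it $H(s,\Lambda)$.

Suppose $(s_\nu,\Lambda_\nu)\to(s,\Lambda)$ with $s>0$. The points $H(s_\nu,\Lambda_\nu)$ are bounded by (5.1), and each of their cluster points minimises $\phi_{s,\Lambda}$. Hence $H$ is continuous. ∎

*Proof of Theorem 1.2(c).* Let $\Lambda=\Phi(Q)$. If $\Gamma(\Lambda')\preceq\Gamma(\Lambda)$, then $\operatorname{tr}(Q\Gamma(\Lambda'))\leq\operatorname{tr}(Q\Gamma(\Lambda))$, and so $\Lambda'=\Lambda$. Therefore $\mathcal L_f\subseteq\mathcal A_f^{\min}$.

Set $H(0,\Lambda)=\Lambda$, so that (5.1) also holds at $s=0$. We claim that $H$ is continuous on $[0,1]\times\mathcal A_f^{\min}$. Let $(s_\nu,\Lambda_\nu)\to(0,\Lambda)$ with $\Lambda\in\mathcal A_f^{\min}$. By (5.1), the points $H(s_\nu,\Lambda_\nu)$ are bounded, and each cluster point $\Lambda'$ has $\Gamma(\Lambda')\preceq\Gamma(\Lambda)$. Minimality gives $\Lambda'=\Lambda$, which proves the claim.

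It follows that $\mathcal L_f$ is dense in $\mathcal A_f^{\min}$. It also follows that $H$ is a homotopy, inside $\mathcal L_f$, from the identity of $\mathcal L_f$ to $H(1,\cdot)$. The latter map is defined on all of $\mathcal A_f$. So
$$(t,\Lambda)\mapsto H\big(1,(1-t)\Lambda+t\Lambda^0\big)$$
deforms it inside $\mathcal L_f$ to a constant map. Thus $\mathcal L_f$ is contractible.

Finally, if $\mathcal L_f=\mathcal A_f$ then every $\Lambda$-MLE is Loewner minimal, by the first paragraph. If some $\Lambda\in\mathcal A_f$ is not in $\mathcal L_f$, part (a) gives $k_i\in K_i$, not all zero, with $M=\sum_i(y_ik_i^*+k_iy_i^*)\succeq0$. The point $\Lambda'\ne\Lambda$ with coordinates $y_i+k_i$ satisfies
$$\Gamma(\Lambda')=\Gamma(\Lambda)+M+\sum_ik_ik_i^*\succeq\Gamma(\Lambda),$$
so it is not Loewner minimal. ∎

## 6. The complexity of recognising limit MLEs

In this section $\mathbb K=\mathbb R$. We show that every family of affine subspaces arises from a DAG model, and then choose families that prove Theorem 1.3.

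### 6.1. Realising families of affine subspaces

Let $A_a=x_a+U_a\subseteq\mathbb R^d$, for $1\leq a\leq N$, be affine subspaces with direction spaces $U_a$. Call a tuple $(y_a)\in\prod_aA_a$ *attainable* if there is one inner product on $\mathbb R^d$ that makes $y_a$ orthogonal to $U_a$ for every $a$. By Lemma 2.1, the tuple is unattainable exactly when
$$0\neq M=\sum_a(y_ak_a^{\mathsf T}+k_ay_a^{\mathsf T})\succeq0\quad\text{for some }k_a\in U_a.\tag{6.1}$$

**Proposition 6.1** (Realisation). *There are a DAG with no directed path of length two, a sample $f$ admitting an MLE, and an affine isomorphism $\mathcal A_f\cong\prod_aA_a$ that identifies $\mathcal L_f$ with the attainable tuples. For rational data, these are rational and computable in polynomial time.*

*Proof.* Choose $d\times d$ matrices $\Pi_a$ with kernel $U_a$. Take $(N+2)d$ source vertices, divided into blocks $R_{-1},R_0,R_1,\dots,R_N$ of size $d$. Add vertices $c_1,\dots,c_N$, where the parents of $c_a$ are all sources outside $R_a$. Let $m$ be the total number of vertices, and define $\iota:\mathbb R^d\to\mathbb R^m$ by
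$$\iota(z)=(z,z,\Pi_1z,\dots,\Pi_Nz,0).$$
Let $P=\iota(\iota^{\mathsf T}\iota)^{-1}\iota^{\mathsf T}$ be the orthogonal projection onto its image. Let $b_a\in\mathbb R^m$ equal $\iota^{\mathsf T}\iota x_a$ on $R_{-1}$ and zero elsewhere. Then $b_a\in V_{c_a}$ and $Pb_a=\iota x_a$. Define $f\in\mathbb R^{m\times m}$ by
$$fe_h=(I-P)e_h\quad\text{for sources }h,\qquad fe_{c_a}=e_{c_a}-(I-P)b_a.$$

For any $z$, the $c_a$-coordinate of $fz$ equals that of $z$. On vectors supported on the sources, $f$ equals $I-P$. Hence $K=\operatorname{im}\iota$ and $K_{c_a}=\iota(U_a)$.

A non-zero vector of $K$ has at least two non-zero entries, so no source column of $f$ vanishes. Also $f(e_{c_a}+b_a)=e_{c_a}$ is non-zero and orthogonal to all source columns. So an MLE exists by (2.2), and $e_{c_a}+b_a$ satisfies (2.1).

Since $P(e_{c_a}+b_a)=\iota x_a$, we obtain $w_{c_a}+K_{c_a}=\iota(A_a)$. Sources have $K_h=0$ and impose no conditions. The result follows from Lemma 3.1, (3.2) and (4.3). ∎

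### 6.2. Is a given MLE a limit MLE?

By *strict semidefinite feasibility* we mean the following problem. Given rational symmetric $s\times s$ matrices $C_1,\dots,C_p$, decide whether some $X\succ0$ has $\operatorname{tr}(XC_l)=0$ for all $l$. The version with inhomogeneous equations reduces to this one by homogenising with an extra diagonal entry.

*Proof of Theorem 1.3(a).* After computing bases of $K$ and the $K_i$, condition (3.2) is an instance of strict semidefinite feasibility.

For the converse reduction, consider the following pairs $(y,k)$ of vectors in $\mathbb R^s\otimes\mathbb R^s$, for all $a\neq b$, all $c,c'$ and all $l$:
$$(e_a\otimes e_c,\ e_b\otimes e_{c'}),\qquad\big((e_a+e_b)\otimes e_c,\ (e_a-e_b)\otimes e_{c'}\big),$$
$$\Big(\sum_ae_a\otimes e_a,\ \sum_ae_a\otimes C_le_a\Big).$$
Impose $y^{\mathsf T}Qk=0$ for each pair, with $Q\succ0$. The first family says that $Q$ is block diagonal. The second then says that its blocks agree, so $Q=I\otimes X$ with $X\succ0$. The third says that $\operatorname{tr}(XC_l)=0$.

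Associate the affine subspace $y+\langle k\rangle$ to each pair. The tuple formed by the vectors $y$ is attainable exactly when the instance is feasible. Now apply Proposition 6.1. ∎

### 6.3. Is every MLE a limit MLE?

**Lemma 6.2** (Encoding polynomial equations). *Let $Z\subseteq\mathbb R^p$ be the common zero set of polynomials $q_1,\dots,q_r$ of degree at most two. There is a family of affine subspaces, and an affine map from their product to $\mathbb R^p$, under which the image of the unattainable tuples is $Z$. For rational polynomials, the family is computable in polynomial time.*

*Proof.* Write $q_l(t)=(1,t)\,C_l\,(1,t)^{\mathsf T}$. Let $E=\mathbb R^{p+1}$, with coordinates $z_0,\dots,z_p$, and let $F=\mathbb R^{p+r}$. Define $B(t):E\to F$ by
$$B(t)z=\big((z_a-t_az_0)_{a=1}^p,\ ((1,t)C_lz)_{l=1}^r\big).$$
Then $B(t)$ has non-zero kernel if and only if $t\in Z$. Write $B(t)=\sum_{a=0}^pt_aB_a$, where $t_0=1$.

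We work in the orthogonal sum $E\oplus F\oplus\langle g,h_0,\dots,h_p\rangle$, where the listed vectors are orthonormal. Let $D_a=\{z+B_az:z\in E\}$. Take the affine subspaces
$$\begin{aligned}
A&=(h_0+\dots+h_p)+E,&\qquad A_a'&=-h_a+D_a\quad(0\leq a\leq p),\\
A_0&=h_0+g+F,&A_a&=h_a+(F\oplus\langle g\rangle)\quad(1\leq a\leq p).
\end{aligned}$$
Send a tuple $(y,y_a',y_a)$ of points in these subspaces to $t=(t_1,\dots,t_p)$, where $t_a=g^{\mathsf T}y_a$. Note that $g^{\mathsf T}y_0=1=t_0$.

Suppose the tuple is unattainable. Let $M$ be as in (6.1), with direction vectors $k,k_a',k_a$. These are all orthogonal to every $h_a$, so $h_a^{\mathsf T}Mh_a=0$. As $M\succeq0$, we get
$$0=Mh_a=k-k_a'+k_a.$$
Here $k\in E$, $k_a'\in D_a$ and $k_a\in F\oplus\langle g\rangle$. Comparing components gives
$$k_a'=k+B_ak,\qquad k_a=B_ak.\tag{6.2}$$
In particular $k\neq0$, since $M\neq0$. Moreover, all the direction vectors are now orthogonal to $g$. So $g^{\mathsf T}Mg=0$, and
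$$0=Mg=\sum_{a=0}^pt_ak_a=B(t)k.$$
Hence $t\in Z$.

Conversely, let $t\in Z$ and choose $0\neq k\in\ker B(t)$. Define $k_a'$ and $k_a$ by (6.2), and take
$$y=h_0+\dots+h_p+k,\qquad y_a'=-h_a,\qquad y_a=h_a+t_ag.$$
This tuple maps to $t$. In (6.1) the terms involving $h_a$ cancel by (6.2), and those involving $g$ cancel because $B(t)k=0$. What remains is $M=2kk^{\mathsf T}$, so the tuple is unattainable. ∎

*Proof of Theorem 1.3(b) and (c).* The class $\forall\mathbb R$ consists of the complements of problems in $\exists\mathbb R$, the class of the existential theory of the reals. By Theorem 1.2(a), we have $\mathcal L_f\neq\mathcal A_f$ if and only if there exist $\Lambda$ satisfying (2.1), vectors $k_i\in K_i$ and an $m\times m$ matrix $D$ with
$$\sum_i\big(y_i(\Lambda)k_i^{\mathsf T}+k_iy_i(\Lambda)^{\mathsf T}\big)=DD^{\mathsf T}\neq0.$$
This existential sentence can be written down in polynomial time, so our problem is in $\forall\mathbb R$.

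Deciding whether a system of rational polynomials has a real zero is $\exists\mathbb R$-complete; see [SCM24]. Introducing variables for intermediate products reduces the degrees to at most two. Lemma 6.2 and Proposition 6.1 turn such a system into a DAG and a sample with $\mathcal L_f=\mathcal A_f$ if and only if $Z=\emptyset$. This proves (b).

Every semialgebraic set is a coordinate projection of a real algebraic set, and so, after adding variables, of a set $Z$ as in Lemma 6.2. The same two results then give (c). ∎

## 7. Beyond linear regression

We now classify the DAGs on which stabilisation selects a single MLE. Call $h$ an *apex* of a set $J$ of vertices if $h\in J$ and $J\setminus\{h\}\subseteq\mathrm{pa}(h)$. Condition (2.2) can be restated as follows:
$$\text{an MLE exists}\iff\text{no non-zero }z\in K\text{ has an apex in its support.}\tag{7.1}$$
Fix a topological order. In a non-empty set of pairwise adjacent vertices, the last vertex is an apex.

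*Proof of Theorem 1.4.* Assume (ii), and let $f$ admit an MLE. We show that $K_i\neq0$ implies $K_i=K$. Then $w_i=0$, and Corollary 5.1 gives (i).

Take $0\neq a\in K_i$. By (7.1), its support contains non-adjacent vertices $j$ and $k$. So $j\to i\leftarrow k$ is an unshielded collider. By (ii), every vertex outside $\mathrm{pa}(i)\cup\{i\}$ is a child of $i$. Hence the parents of $i$ precede all other vertices.

Suppose $z\in K\setminus K_i$. The last vertex $q$ of its support lies outside $\mathrm{pa}(i)$. After exchanging $j$ and $k$ if necessary, $q$ is adjacent to every other vertex except possibly $j$. Subtract a multiple of $a$ from $z$ to make $z_j=0$. The vertex $q$ is still last in the support, and is now an apex. This contradicts (7.1).

Now suppose (ii) fails for an unshielded collider $j\to i\leftarrow k$ and a vertex $q\notin\mathrm{pa}(i)$. Put $a=e_j-e_k$. One of the following cases applies, and in each we define a second vector $z$.

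*Case 1: $q$ is adjacent to neither $j$ nor $k$.* Put $z=e_j+e_k+e_q$. The support of a non-zero vector in $\langle a,z\rangle$ consists of at least two of the pairwise non-adjacent vertices $j,k,q$. It has no apex.

*Case 2: $q$ is not adjacent to some $p\notin\{j,k,q\}$.* Let $z$ be the indicator vector of $J=\{i,p,q\}$, where $i$ may equal $p$ or $q$. Neither $p$ nor $q$ is an apex of $J$. If $i$ differs from both, it is not an apex either, since $q\notin\mathrm{pa}(i)$. The sets $J$ and $\{j,k\}$ are disjoint, so the support of a non-zero vector in $\langle a,z\rangle$ is one of them or their union. An apex of the union would be an apex of the part containing it. So none of these supports has an apex.

In both cases, let $K=\langle a,z\rangle$ and $u=e_i+e_j+e_k$. Then $K\cap V_i=\langle a\rangle$, because $z_q\neq0$. Also $u\notin K+V_i$, since otherwise $i$ would be an apex of the support of a vector in $K$. We can therefore choose an inner product on $\mathbb K^m/K$ in which the image of $u$ is orthogonal to the image of $V_i$. Let $f$ be the quotient map followed by an isometric embedding into $\mathbb K^n$.

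The sample $f$ has kernel $K$, and admits an MLE by (7.1). The vector $u$ satisfies (2.1) and is orthogonal to $a$, so $u=u_i(\Lambda^0)$. Since $z^*u\neq0$, we have $w_i\neq0$. By Corollary 5.1, (i) fails. ∎

**Example 7.1.** Star-shaped DAGs satisfy (ii). Adding one edge $3\to4$ to the star $1\to3\leftarrow2$ destroys the property. For the sample $f=(e_1,e_1,e_1+e_2,e_1)$, the MLEs form the line $\lambda_{31}+\lambda_{32}=1$, $\lambda_{43}=1/2$. The vector $u_3(\Lambda^0)=e_3-(e_1+e_2)/2$ is not orthogonal to $e_1-e_4\in K$. So $w_3\neq0$, and every point of the line is a limit MLE.

## 8. Other Gaussian models

The definition of a stabilisation does not refer to a DAG. Consider a model whose set $\mathcal N$ of concentration matrices is closed in $\mathrm{PD}_m$. An MLE given a sample $g$ is a maximiser on $\mathcal N$ of
$$\ell_g(\Psi)=\log\det\Psi-\tfrac1n\operatorname{tr}(\Psi g^*g).$$
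If $g$ is injective, then $\ell_g$ has compact superlevel sets in $\mathrm{PD}_m$, and an MLE exists. By (3.1),
$$\ell_{\widetilde f(\epsilon)}=\ell_f-\epsilon^2\rho,\qquad\text{where }\rho(\Psi)=\tfrac1n\operatorname{tr}(\Psi Q).$$

**Lemma 8.1** (Selection principle). *Suppose an MLE given $f$ exists, and let $\Psi(\epsilon)$ be any MLE given $\widetilde f(\epsilon)$. For $0<\epsilon\leq1$, these lie in a compact subset of $\mathcal N$. Every cluster point as $\epsilon\to0$ is an MLE given $f$, and minimises $\rho$ among such MLEs.*

*Proof.* Let $\Psi_0$ be any MLE given $f$. Optimality of $\Psi_0$ and of $\Psi(\epsilon)$ gives
$$0\leq\ell_f(\Psi_0)-\ell_f(\Psi(\epsilon))\leq\epsilon^2\big(\rho(\Psi_0)-\rho(\Psi(\epsilon))\big).\tag{8.1}$$
Thus $0\le\rho(\Psi(\epsilon))\leq\rho(\Psi_0)$. For $\epsilon\leq1$, it also follows that $\ell_{\widetilde f}(\Psi(\epsilon))\geq\ell_{\widetilde f}(\Psi_0)$, which gives compactness. Letting $\epsilon\to0$ in (8.1) shows that every cluster point maximises $\ell_f$. Its value of $\rho$ is at most $\rho(\Psi_0)$. ∎

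*Proof of Theorem 1.5(a).* The curve $\Psi(\epsilon)$ is semialgebraic and bounded. Its real coordinates are monotone for small $\epsilon>0$, so it converges. Now apply Lemma 8.1. ∎

Given $\Psi_0,\Psi_1\in\mathrm{PD}_m$, simultaneous diagonalisation gives a basis $b_1,\dots,b_m$ and real numbers $\mu_a$ such that
$$\Psi_t=\sum_ae^{t\mu_a}b_ab_a^*\qquad(0\leq t\leq1)$$
joins them. This curve is the geodesic from $\Psi_0$ to $\Psi_1$, and the $b_a$ are orthonormal for $\Psi_0^{-1}$. The model is *geodesically convex* if it contains the geodesic between any two of its points. Matrix and tensor normal models, which consist of Kronecker products of positive definite matrices, are closed and geodesically convex.

*Proof of Theorem 1.5(b).* Let $\Psi_0\neq\Psi_1$ be MLEs given a sample $g$. The function
$$\ell_g(\Psi_t)=\log\det\Psi_0+t\sum_a\mu_a-\frac1n\sum_ae^{t\mu_a}\|gb_a\|^2$$
is concave and maximal at both endpoints, so it is constant. Its second and first derivatives give
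$$gb_a=0\ \text{ whenever }\mu_a\neq0,\qquad\sum_a\mu_a=0.\tag{8.2}$$
Some $\mu_a$ is non-zero, so $g$ is not injective. Hence the MLE given $\widetilde f(\epsilon)$ is unique.

Now take $g=f$. Every $\Psi_t$ is an MLE, and
$$n\rho(\Psi_t)=\text{constant}+\sum_{\mu_a\neq0}e^{t\mu_a}\,b_a^*Qb_a.$$
By (8.2), the vectors $b_a$ in this sum lie in $K$, where $Q$ is positive definite. So this function of $t$ is strictly convex. Therefore at most one MLE given $f$ minimises $\rho$, and Lemma 8.1 gives convergence.

Finally, fix an MLE $\Psi_0$ given $f$. By Lemma 3.2, there is a stabilisation with $z^*Qz=z^*\Psi_0^{-1}z$ for all $z\in K$. For any other MLE $\Psi_1$, we then have $b_a^*Qb_a=1$ whenever $\mu_a\ne0$. So
$$n\big(\rho(\Psi_1)-\rho(\Psi_0)\big)=\sum_a(e^{\mu_a}-1)>\sum_a\mu_a=0.$$
The limit MLE given this stabilisation is $\Psi_0$. ∎

## 9. Outlook

The DAGs in Proposition 6.1 have vertices with many parents. Sparse graphs are common in applications, and they may admit simpler tests.

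**Question 1.** Do the hardness statements of Theorem 1.3 hold for DAGs of bounded in-degree?

Theorem 1.4 describes the DAGs for which $\mathcal L_f$ is as small as possible whenever an MLE exists. Example 5.3 suggests a further classification problem.

**Question 2.** For which DAGs is $\mathcal L_f$ convex for every sample?

## References

[ABB53] K. J. Arrow, E. W. Barankin and D. Blackwell. Admissible points of convex sets. In *Contributions to the Theory of Games II*, Princeton University Press, 1953, 87–91.

[AKRS21] C. Améndola, K. Kohn, P. Reichenbach and A. Seigal. Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5 (2021), 304–337.

[Att96] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.* 6 (1996), 769–806.

[BFS99] J. F. Buss, G. S. Frandsen and J. O. Shallit. The computational complexity of some problems of linear algebra. *J. Comput. System Sci.* 58 (1999), 572–596.

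[BHRS23] G. Bérczi, E. Hamilton, P. Reichenbach and A. Seigal. Complete collineations for maximum likelihood estimation. arXiv:2311.03329, 2023.

[BS19] G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. *Discrete Comput. Geom.* 61 (2019), 303–324.

[LaM82] L. R. LaMotte. Admissibility in linear estimation. *Ann. Statist.* 10 (1982), 245–255.

[Luc85] D. T. Luc. Structure of the efficient point set. *Proc. Amer. Math. Soc.* 95 (1985), 433–440.

[Pel72] B. Peleg. Topological properties of the efficient point set. *Proc. Amer. Math. Soc.* 35 (1972), 531–536.

[SCM24] M. Schaefer, J. Cardinal and T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.

[VL85] C. Van Loan. On the method of weighting for equality-constrained least-squares problems. *SIAM J. Numer. Anal.* 22 (1985), 851–864.

[Wie12] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60 (2012), 6182–6189.

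[Zhe00] X. Y. Zheng. Contractibility and connectedness of efficient point sets. *J. Optim. Theory Appl.* 104 (2000), 717–737.
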